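\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Efficiency of trigonometrically approximated likelihood estimation]
{A short proof of efficiency for trigonometrically approximated maximum
likelihood estimation of stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Matsui and Sueishi that the
trigonometrically approximated maximum likelihood estimator of a stable law is
asymptotically equivalent to the maximum likelihood estimator. With $k$
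frequencies, the Fourier tail of the wrapped score is smaller than every power
of $1/k$, while projecting it costs only a fixed power of $k$. The projected
score therefore satisfies Cram\'er's classical conditions uniformly in the grid.
The argument is self-contained and needs a weaker hypothesis than the original
one: it suffices that the grid spacing $\tau$ tend to zero and that
$k\ge\tau^{-1-\eta}$ for some $\eta>0$. No rate in terms of the sample size or
the true parameter is required.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives an elementary proof that trigonometrically approximated maximum
likelihood estimation (TMLE) is asymptotically efficient for stable laws. The
method, introduced by Matsui and Sueishi \cite{MS}, replaces the score in the
likelihood equation by its projection on finitely many sines and cosines. This
projection, due to Brant \cite{Brant}, can be computed from the characteristic
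function (ch.f.) alone. The main theorem of \cite{MS}, Theorem~3.6 there,
concerns the frequencies $\tau,2\tau,\dots,k\tau$. It asserts that the resulting
(TML) estimator differs from the maximum likelihood (ML) estimator by
$o_p(n^{-1/2})$ when $\tau\to0$, $k\to\infty$ and
\begin{equation}\label{eq:MS}
 n^{1/2}\big\{\tau^{\alpha_0}\log(1/\tau)
 +(\tau^{2+\alpha_0+\delta}k)^{-1/2}\big\}\to0 .
\end{equation}
Here $n$ is the sample size, $\alpha_0$ is the true index and $\delta>0$ is a
small constant. We obtain the same conclusion under the weaker condition
\begin{equation}\label{eq:grid}
 \tau\to0,\qquad k\ge\tau^{-1-\eta}\quad\text{for some fixed }\eta>0 .
\end{equation}

Feuerverger and McDunnough \cite{FM} showed that estimators based on finitely
many values of the ch.f.\ can have asymptotic variance arbitrarily close to the
Cram\'er--Rao bound. Merkouris \cite{Merkouris} developed the projection
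viewpoint for stochastic processes, and Zabolotnii \cite{Zab} recently gave a
short projection proof that the information of a grid tends to the Fisher
information. In \cite{FM,Zab} the grid is refined after the limit $n\to\infty$
has been taken. Kunitomo and Owada \cite{KO} let the number of frequencies grow
slowly with $n$ for the empirical likelihood estimator, and Carrasco and Florens
\cite{CF} use a continuum of frequencies together with regularization. The
asymptotic theory of the exact ML estimator is due to DuMouchel
\cite{DuMouchel} and, in the continuous parametrization, to Matsui
\cite{Matsui}. For the joint limit of TMLE in $n$, $k$ and $\tau$, the only
earlier proof known to us is that of \cite{MS}.

For a fixed grid, TMLE is handled by Cram\'er's Taylor expansion argument. The
obstacle to using it on a growing grid, pointed out in \cite[Section~3.2]{MS},
is that the parameter derivatives of the projected score involve the inverse of
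a large covariance matrix. Our observation is that the crudest bound on this
inverse is enough. As in \cite{Brant,MS}, we wrap the density with period
$2\pi/\tau$. If $S_\tau$ is the score of the wrapped density, $r$ is the tail of
its Fourier series and $\Pi_\theta$ is the projection, then the projected score
is
\begin{equation}\label{eq:key}
 \wt S=S_\tau-r+\Pi_\theta r .
\end{equation}
Since $S_\tau$ is infinitely differentiable, $r$ is smaller than every power of
$1/k$. The inverse matrix occurs only in the last term, where it and each of its
derivatives cost a fixed power of $k$. So $\wt S$ inherits the bounds of
$S_\tau$, and Cram\'er's argument applies after all. Trading rapid decay of
Fourier coefficients against a polynomial stability bound is a familiar device
in spectral methods for differential equations; see Gottlieb and Orszag
\cite{GO}.

Section~\ref{sec:tmle} describes the model and the estimator.
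Section~\ref{sec:asym} states the asymptotic results, first for a fixed grid and
then for a growing one, and ends with a comparison of the two proofs.
Appendix~\ref{app:A} proves the density bounds and the classical facts we use.
Appendix~\ref{app:B} contains the argument just outlined.

\section{Stable laws and the trigonometrically approximated score}
\label{sec:tmle}

\subsection{Preliminary}

Let $\theta=(\mu,\sigma,\alpha,\beta)^\top$ range over
$\mathring\Theta=\R\times(0,\infty)\times(0,2)\times(-1,1)$. In the continuous
parametrization of \cite{MS}, the stable ch.f.\ is $\varphi=e^\psi$, where for
$u\ne0$
\begin{equation}\label{eq:chf}
\begin{split}
 \psi(u;\theta)&=i\mu u-|\sigma u|^\alpha
 +i\beta\sigma u\,\omega_\alpha(|\sigma u|),\\
 \omega_\alpha(t)&=(\alpha-1)\tan\frac{\pi\alpha}2\int_1^t s^{\alpha-2}\,ds .
\end{split}
\end{equation}
The factor $(\alpha-1)\tan(\pi\alpha/2)$, read as $-2/\pi$ at $\alpha=1$, is
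smooth and negative on $(0,2)$. Hence $\psi$ is smooth in $\theta$ and
$\omega_\alpha$ is strictly decreasing. The parameter is identifiable: the real
part of $\psi$ determines $(\sigma,\alpha)$, and the imaginary part then
determines $(\mu,\beta)$.

Denote the density by $f(x;\theta)$. We fix a compact set
$C\subset\mathring\Theta$ and observe independent $X_1,\dots,X_n$ with density
$f(x;\theta_0)$, where $\theta_0$ lies in the interior $\mathring C$. The
symbols $\nabla$, $D$ and $\partial^m$ stand for the gradient, the Jacobian
matrix and the partial derivative with multi-index $m$ (possibly zero), all with
respect to $\theta$. Vectors carry the Euclidean norm and matrices the operator
norm. The letter $c$ denotes positive constants that may depend on $C$, $\eta$
and the orders of derivatives, but not on $x$, $\theta\in C$, $\tau$, $k$ or
$n$. Put
\[
 \ell(x)=\log(e+|x|),\qquad w_q(x)=\ell(x)^q(1+|x|)^{-1-\alpha}.
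\]

\begin{lemma}\label{lem:density}
The density is infinitely differentiable in $\theta$, and for every $m$,
\[
 f(x;\theta)\ge c^{-1}w_0(x),\qquad
 |\partial^m f(x;\theta)|\le c\,w_{|m|}(x),\qquad x\in\R,\ \theta\in C .
\]
\end{lemma}

Tail bounds of this kind up to the second order are in
\cite[Lemma~2.1]{Matsui}. Appendix~\ref{app:density} proves the lemma for all
orders at once, with no separate treatment of $\alpha=1$. The lemma shows that
$\ell(X_1)$ has moments of all orders, and it justifies the differentiations
under the integral sign below. In particular, the score $S=\nabla f/f$ and the
Fisher information $I(\theta)$ satisfy
\[
 \E_\theta[S]=0,\qquad I(\theta)=\E_\theta[SS^\top]=-\E_\theta[DS].
\]

\subsection{The approximated score and the estimator}

Take $k\ge2$ nonzero points $u_1,\dots,u_k$ with distinct absolute values, and
let
\[
 g(x)=(\cos u_1x,\dots,\cos u_kx,\sin u_1x,\dots,\sin u_kx)^\top .
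\]
Let $\gamma(\theta)$ and $\Sigma(\theta)$ be the mean and covariance matrix of
$g$ under $f(\cdot;\theta)$, and put
$\gamma_\theta=(D\gamma)^\top=\E_\theta[Sg^\top]$. The approximated score and
its covariance matrix are
\begin{equation}\label{eq:tsf}
 \wt S(x;\theta)=\gamma_\theta(\theta)\Sigma(\theta)^{-1}(g(x)-\gamma(\theta)),
 \qquad
 \wt I(\theta)=\gamma_\theta(\theta)\Sigma(\theta)^{-1}
 \gamma_\theta(\theta)^\top .
\end{equation}
Since $\E_\theta[S]=0$, we have $\wt S=\Pi_\theta S$, where $\Pi_\theta$ is the
componentwise orthogonal projection in $L^2(f(x;\theta)dx)$ on the span of the
entries of $\bar g=(1,g^\top)^\top$. Explicitly,
\begin{equation}\label{eq:proj}
 (\Pi_\theta v)(x)=\E_\theta[v\,\bar g^\top]\,G(\theta)^{-1}\bar g(x),
 \qquad G(\theta)=\E_\theta[\bar g\,\bar g^\top].
\end{equation}
The following lemma, proved in Appendix~\ref{app:nondeg}, guarantees that the
inverses exist.

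\begin{lemma}\label{lem:nondeg}
The matrices $\Sigma(\theta)$, $G(\theta)$, $\wt I(\theta)$ and $I(\theta)$ are
positive definite for all $\theta\in\mathring\Theta$.
\end{lemma}

Put $\wt S_n(\theta)=n^{-1}\sum_{j=1}^n\wt S(X_j;\theta)$. A \emph{TML
estimator} $\hat\theta_n$ is a root of $\wt S_n$ in $C$ whenever such a root
exists. Otherwise \cite{MS} takes a local minimizer of $|\wt S_n|$; this choice
will not matter, because a root exists with probability tending to one. The
\emph{ML estimator} $\tilde\theta_n$ maximizes $\sum_j\log f(X_j;\theta)$ over
$C$.

\section{Asymptotics of the TML estimator}\label{sec:asym}

\subsection{Asymptotics for a fixed number of points}

We first record the fixed-grid results of \cite[Theorems~3.1 and~3.4]{MS}. They
are not needed for the main theorem, but they follow at once from the same form
of Cram\'er's argument (Appendix~\ref{app:fixed}).

\begin{theorem}\label{thm:fixed}
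Let $u_1,\dots,u_k$ be fixed. There is a closed ball $B\subset\mathring C$
centered at $\theta_0$ such that the following hold.
\begin{enumerate}
\item[(i)] With probability tending to one, $\wt S_n$ has exactly one root in
$B$. This root is consistent, and so is any sequence of estimators
$\theta_n\in B$ with $\wt S_n(\theta_n)=o_p(1)$.
\item[(ii)] Every consistent TML estimator satisfies
\[
 \sqrt n\,(\hat\theta_n-\theta_0)
 =\wt I(\theta_0)^{-1}\sqrt n\,\wt S_n(\theta_0)+o_p(1)
 \xrightarrow{d}N(0,\wt I(\theta_0)^{-1}).
\]
\end{enumerate}
\end{theorem}

\subsection{Asymptotics for a growing number of points}\label{sec:growing}

Now let $(u_1,\dots,u_k)=(\tau,\dots,k\tau)$, where $\tau=\tau_n$ and $k=k_n$.
Ignoring finitely many $n$, we may assume $\tau\le1$. The step from a fixed grid
to a growing one is the next proposition, which involves no data.

\begin{proposition}\label{prop:main}
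Under \eqref{eq:grid}, for every $m$ and all $x\in\R$, $\theta\in C$,
\[
 |\partial^m\wt S(x;\theta)|\le c\,\ell(x)^{|m|+1}
 \qquad\text{and}\qquad
 \partial^m\wt S(x;\theta)\to\partial^m S(x;\theta).
\]
\end{proposition}

It yields the main theorem. Both proofs are in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:main}
Let $C\subset\mathring\Theta$ be compact and $\theta_0\in\mathring C$, and
suppose that \eqref{eq:grid} holds for all large $n$. Then assertion
$(\mathrm i)$ of Theorem~\ref{thm:fixed} remains true for some such ball $B$.
Moreover, every consistent TML estimator $\hat\theta_n$ and the ML estimator
$\tilde\theta_n$ satisfy
\[
 \sqrt n\,(\hat\theta_n-\tilde\theta_n)=o_p(1),\qquad
 \sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,I(\theta_0)^{-1}).
\]
\end{theorem}

Condition \eqref{eq:MS} forces $k\tau^{2+\alpha_0+\delta}\to\infty$, and hence
\eqref{eq:grid} with $\eta=1$. Thus Theorem~\ref{thm:main} contains
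\cite[Theorem~3.6]{MS}, as well as the consistency result
\cite[Theorem~3.4]{MS} for $\tau\to0$.

The proof in \cite{MS} compares only the values of $\wt S$ and $S$, and
therefore has to make $\E_{\theta_0}[\sup_\theta|\wt S-S|]$ of order
$o(n^{-1/2})$. It does so by means of Jackson's theorem, Brant's passage from
mean square to uniform approximation, and a region-by-region estimate of the
wrapping error. A separate consistency proof and a Donsker class argument
follow, and the density bounds and the expansion of the ML estimator are taken
from \cite{Matsui}. We keep the wrapping, but control of the derivatives makes
these approximation theorems, the moment estimate and the Donsker argument
unnecessary. The two scores then have to be compared only at $\theta_0$. There
both have mean zero, so dominated convergence suffices and no rate is needed.
Existence, local uniqueness, consistency and efficiency all come from one
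contraction. The price is that we need density bounds of every order, which is
why Lemma~\ref{lem:density} is proved here.

\begin{remark}
(i) Condition \eqref{eq:MS} implies $k/n^{3/2+1/\alpha_0}\to\infty$, so it calls
for more than $n^2$ frequencies. In Theorem~\ref{thm:main} one may take
$\tau=k^{-1/2}$ and let $k\to\infty$ at any speed.

(ii) Proposition~\ref{prop:main} is false for $\eta=0$. If $k\tau\le K$, the
Fourier transform of $\wt S$ is supported in $[-K,K]$. The conclusion of the
proposition implies convergence of tempered distributions, so the same would be
true of $S$. But the Cauchy location score $2x/(1+x^2)$ has Fourier transform
proportional to $\sign(u)e^{-|u|}$.
\end{remark}

\appendix

\section{Auxiliary results and proofs for Sections 2 and 3.1}\label{app:A}

We shall use one elementary property of the weights:
\begin{equation}\label{eq:weight}
 w_q(y)\le c\,\Big(\frac{1+|x|}{1+|y|}\Big)^{1+\alpha/2}w_q(x)
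 \qquad\text{if }|y|\ge|x|/2 .
\end{equation}
Indeed, $t=(1+|y|)/(1+|x|)\ge1/2$ and $\ell(y)\le(1+\log^+t)\,\ell(x)$, while
$(1+\log^+t)^q\le c\,t^{\alpha/2}$.

\subsection{Proof of Lemma \ref{lem:density}}\label{app:density}

We separate small and large jumps, as is standard in estimates of L\'evy
transition densities (see, e.g., \cite{KS}). The L\'evy--Khintchine formula for
the stable law \cite[Section~14]{Sato} reads
\begin{align*}
 \psi(u;\theta)&=ib(\theta)u
 +\int\big(e^{iuy}-1-iuy\mathbf 1_{\{|y|\le1\}}\big)\nu(y)\,dy,\\
 \nu(y)&=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)\,\sigma^\alpha
 (1+\beta\sign y)\,|y|^{-1-\alpha},
\end{align*}
with $b(\theta)$ real. Setting $u=1$ shows that $b$ is smooth. Let
$\rho=\nu\mathbf 1_{\{|y|>1\}}$ and $\lambda=\int\rho$, and let $\chi$ be the
ch.f.\ obtained by restricting the integral to $|y|\le1$. Then
\begin{equation}\label{eq:split}
 \varphi(u)=\chi(u)\exp\Big(\int e^{iuy}\rho(y)\,dy-\lambda\Big),
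\end{equation}
so $|\chi(u)|\le e^{2\lambda-|\sigma u|^\alpha}$. Since
$\int_{-1}^1y^2|\partial^m\nu|\,dy\le c$, every derivative in $(u,\theta)$ of
the exponent of $\chi$ is bounded by $c(1+u^2)$. Every derivative of $\chi$ is
therefore bounded by a polynomial in $|u|$ times $e^{-|\sigma u|^\alpha}$. By
Fourier inversion and three integrations by parts, $\chi$ has a density $p$,
smooth in $\theta$, with $|\partial^mp(x)|\le c(1+|x|)^{-3}$. Expanding the
exponential in \eqref{eq:split} gives
\begin{equation}\label{eq:series}
 f=e^{-\lambda}\sum_{j\ge0}\frac{p*\rho^{*j}}{j!}.
\end{equation}

For the upper bound put $q=|m|$. All $\theta$-derivatives of $p$ and $\rho$ of
order at most $q$ are bounded by $c\,w_q$. Also $w_q*w_q\le c\,w_q$, by
\eqref{eq:weight} and $\int w_q\le c$, because one of $|y|$ and $|x-y|$ is at
least $|x|/2$. Leibniz' rule now gives
\[
 |\partial^m(p*\rho^{*j})|\le(j+1)^q\,c^{\,j+1}w_q
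\]
with $c$ independent of $j$, and we sum over $j$ in \eqref{eq:series}.
Differentiation under the integrals and the sum is legitimate, since these bounds
hold on every compact parameter set and $\sup_{\theta\in C}w_q$ is bounded and
integrable.

For the lower bound keep only the term $j=2$. As $|\beta|$ stays away from $1$
on $C$, integrating $\rho(y)\rho(x-y)$ over $\{1<|y|<2,\ xy\le0\}$ gives
$\rho*\rho\ge c^{-1}w_0$. Since $w_0(x-y)\ge w_0(x)w_0(y)$, we obtain
$f(x;\theta)\ge c^{-1}w_0(x)\int p\,w_0$. The last integral is positive and
continuous in $\theta$, hence bounded below on $C$. \qed

\subsection{Proof of Lemma \ref{lem:nondeg}}\label{app:nondeg}

The computation is that of \cite[Lemma~2.2]{MS}. The entries of $\bar g$ are
continuous and linearly independent and $f>0$, so $G$ and $\Sigma$ are positive
definite. Suppose $\gamma_\theta^\top a=0$ for some $a\in\R^4$. Then
$a^\top\nabla\psi(u_j;\theta)=0$ for $j=1,2$. By \eqref{eq:chf}, the real parts
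give $a_2\alpha/\sigma+a_3\log|\sigma u_j|=0$, whence $a_2=a_3=0$. The imaginary
parts then give $a_1+a_4\sigma\omega_\alpha(|\sigma u_j|)=0$, whence
$a_1=a_4=0$. Thus $\wt I$ is positive definite. Finally $I\ge\wt I$, because a
projection does not increase norms. \qed

\subsection{Cram\'er's argument and proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

The next lemma is the classical argument of Cram\'er \cite{Cramer}, in a fixed
point form close to Foutz \cite{Foutz} (cf.\ \cite[Theorems~5.41
and~5.42]{vdV}). We include the proof because the estimating function may depend
on $n$.

\begin{lemma}\label{lem:cramer}
Let $h_n(x;\theta)$ and $h(x;\theta)$ be $\R^4$-valued, measurable in $x$ and
twice continuously differentiable in $\theta$. Assume that
\begin{enumerate}
\item[(a)] $|\partial^mh_n(x;\theta)|\le c\,\ell(x)^3$ on $\R\times C$ for
$|m|\le2$;
\item[(b)] $\partial^mh_n(x;\theta_0)\to\partial^mh(x;\theta_0)$ for every $x$
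and $|m|\le1$;
\item[(c)] $\E_{\theta_0}[h_n(X_1;\theta_0)]=0$, and
$J=-\E_{\theta_0}[Dh(X_1;\theta_0)]$ is invertible.
\end{enumerate}
Put $H_n(\theta)=n^{-1}\sum_{j=1}^nh_n(X_j;\theta)$. There is a closed ball
$B\subset\mathring C$ centered at $\theta_0$ such that, with probability tending
to one, $H_n$ has exactly one root $\theta_n^*$ in $B$ and
\begin{equation}\label{eq:stab}
 |\theta-\theta_n^*|\le2\,|J^{-1}H_n(\theta)|\qquad\text{for all }\theta\in B .
\end{equation}
Moreover,
\begin{equation}\label{eq:linear}
 \sqrt n\,(\theta_n^*-\theta_0)
 =J^{-1}\frac1{\sqrt n}\sum_{j=1}^nh(X_j;\theta_0)+o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
By dominated convergence, the limits in (b) hold in $L^2(f(x;\theta_0)dx)$. Thus
$(h_n-h)(X_1;\theta_0)$ has mean zero and variance tending to zero, so
\begin{equation}\label{eq:clt}
 \sqrt n\,H_n(\theta_0)=\frac1{\sqrt n}\sum_{j=1}^nh(X_j;\theta_0)+o_p(1)
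 =O_p(1).
\end{equation}
The same $L^2$ convergence and the law of large numbers give
$DH_n(\theta_0)=-J+o_p(1)$. Let $T_n(\theta)=\theta+J^{-1}H_n(\theta)$. By (a),
the mean value theorem and the law of large numbers for $\ell(X_j)^3$, on a ball
about $\theta_0$ contained in $\mathring C$ we have
\begin{equation}\label{eq:lip}
 \|DT_n(\theta)\|\le\varepsilon_n+c\,|\theta-\theta_0|,
\end{equation}
where $\varepsilon_n=o_p(1)$ does not depend on $\theta$. Choose the radius $d$
of $B$ so small that $cd\le1/4$. With probability tending to one, $T_n$ is
$\frac12$-Lipschitz on $B$ and $|T_n(\theta_0)-\theta_0|\le d/2$. It is then a
contraction of $B$ into itself, and its fixed point $\theta_n^*$ is the only
root of $H_n$ in $B$. The inequality
$|\theta-\theta_n^*|\le|\theta-T_n(\theta)|+\frac12|\theta-\theta_n^*|$ gives
\eqref{eq:stab}. Taking $\theta=\theta_0$ there, we get
$\theta_n^*-\theta_0=O_p(n^{-1/2})$. Hence, by \eqref{eq:lip},
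\[
 \theta_n^*-\theta_0-J^{-1}H_n(\theta_0)
 =T_n(\theta_n^*)-T_n(\theta_0)=o_p(n^{-1/2}),
\]
and \eqref{eq:linear} follows from \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $h_n=h=\wt S$. By \eqref{eq:tsf}, each $\partial^m\wt S$ is bounded on
$\R\times C$, the mean of $\wt S$ is zero, and $J=\wt I(\theta_0)$, which is
invertible by Lemma~\ref{lem:nondeg}. Lemma~\ref{lem:cramer} gives (i), the last
claim coming from \eqref{eq:stab}. It also gives (ii), since a consistent TML
estimator equals $\theta_n^*$ with probability tending to one.
\end{proof}

\section{Auxiliary results and proofs for Section 3.2}\label{app:B}

Following Brant \cite{Brant}, define the wrapped density and its score by
\[
 f_\tau(x;\theta)=\sum_{j\in\mathbb Z}f(x+2\pi j/\tau;\theta),\qquad
 S_\tau=\nabla f_\tau/f_\tau ,
\]
and put $I_\tau=[-\pi/\tau,\pi/\tau]$.

\begin{lemma}\label{lem:wrap}
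For every $m$ and all $x\in\R$, $\theta\in C$, $0<\tau\le1$,
\[
 |\partial^mS_\tau(x;\theta)|\le c\,\min\{\ell(x),\ell(\pi/\tau)\}^{|m|+1},
\]
and $\partial^mS_\tau(x;\theta)\to\partial^mS(x;\theta)$ as $\tau\to0$.
\end{lemma}

\begin{proof}
For $x\in I_\tau$ and $j\ne0$ we have $|x+2\pi j/\tau|\ge\pi|j|/\tau\ge|x|$.
Lemma~\ref{lem:density} and \eqref{eq:weight} therefore allow termwise
differentiation and give
\[
 |\partial^mf_\tau-\partial^mf|
 \le c\,\{\tau(1+|x|)\}^{1+\alpha/2}\,w_{|m|}(x)\qquad\text{on }I_\tau .
\]
Hence $\partial^mf_\tau\to\partial^mf$ pointwise. Also
$|\partial^mf_\tau|/f_\tau\le c\,\ell^{|m|}$ on $I_\tau$, because
$f_\tau\ge f\ge c^{-1}w_0$. Each component of $\partial^mS_\tau$ is a fixed
linear combination of products $\prod_i(\partial^{m_i}f_\tau/f_\tau)$ with
$\sum_i|m_i|=|m|+1$. This proves the convergence, and the bound on $I_\tau$.
Periodicity extends the bound to $\R$.
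\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

Call a function of $(x,\theta)$, depending on $(\tau,k)$, \emph{negligible} if
it and each of its $\theta$-derivatives are $O(k^{-A})$ for every $A>0$,
uniformly on $\R\times C$. By Lemma~\ref{lem:wrap} it suffices to prove that
$\wt S-S_\tau$ is negligible. Condition \eqref{eq:grid} enters through
\begin{equation}\label{eq:powers}
 1/\tau\le k,\qquad k\tau\ge k^{\eta/(1+\eta)} .
\end{equation}

\emph{Step 1: the identity \eqref{eq:key}.}
The function $S_\tau$ depends on $x$ and $\mu$ only through $x-\mu$. So it is
smooth in $x$, and $\partial_x$ acts on it as $-\partial_\mu$. Write its Fourier
series and the tail of that series as
\[
 S_\tau(x;\theta)=\sum_{j\in\mathbb Z}a_j(\theta)e^{ij\tau x},\qquad
 r(x;\theta)=\sum_{|j|>k}a_j(\theta)e^{ij\tau x}.
\]
Since $S_\tau$ and $\bar g$ have period $2\pi/\tau$,
\[
 \int_\R S_\tau\bar g^\top f\,dx=\int_{I_\tau}S_\tau\bar g^\top f_\tau\,dx
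 =\int_{I_\tau}(\nabla f_\tau)\bar g^\top dx
 =\int_\R(\nabla f)\bar g^\top dx=\int_\R S\bar g^\top f\,dx .
\]
Thus $\wt S=\Pi_\theta S=\Pi_\theta S_\tau$, as observed in \cite{Brant}. The
real trigonometric polynomial $S_\tau-r$ is left unchanged by $\Pi_\theta$, so
$\wt S-S_\tau=\Pi_\theta r-r$.

\emph{Step 2: $r$ is negligible.}
Integrate by parts $N\ge2$ times in
$\partial^ma_j=\frac{\tau}{2\pi}\int_{I_\tau}e^{-ij\tau x}\partial^mS_\tau\,dx$.
There are no boundary terms, and Lemma~\ref{lem:wrap} gives
$|\partial^ma_j|\le c\,\ell(\pi/\tau)^{|m|+N+1}|j\tau|^{-N}$ for $j\neq0$.
Summing over $|j|>k$ and using \eqref{eq:powers}, we obtain
\[
 |\partial^mr|\le c\,\ell(\pi/\tau)^{|m|+N+1}\,k\,(k\tau)^{-N}
 \le c\,\ell(\pi k)^{|m|+N+1}\,k^{1-N\eta/(1+\eta)} .
\]
As $N$ is arbitrary, $r$ is negligible.

\emph{Step 3: $\Pi_\theta r$ is negligible.}
We bound the three factors in \eqref{eq:proj}. We have $|\bar g(x)|^2=k+1$, and
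$\int|\partial^mf|\,dx\le c$ by Lemma~\ref{lem:density}. Consequently
$\E_\theta[r\,\bar g^\top]$ is negligible and $\|\partial^mG\|\le ck$. The
entries of $\bar g$ are orthogonal in $L^2(I_\tau,dx)$, and $f\ge c^{-1}\tau^3$
on $I_\tau$. So for $z\in\R^{2k+1}$,
\[
 z^\top Gz\ge c^{-1}\tau^3\int_{I_\tau}(z^\top\bar g)^2dx
 \ge c^{-1}\tau^2|z|^2 ,
\]
which gives $\|G^{-1}\|\le ck^2$. Repeated use of
$\partial(G^{-1})=-G^{-1}(\partial G)G^{-1}$ yields
$\|\partial^m(G^{-1})\|\le ck^{2+3|m|}$. By Leibniz' rule, the product
$\Pi_\theta r=\E_\theta[r\,\bar g^\top]\,G^{-1}\bar g$ is negligible. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Apply Lemma~\ref{lem:cramer} with $h=S$ and with $h_n=\wt S$ built on the $n$th
grid. Conditions (a) and (b) hold by Proposition~\ref{prop:main}, and (c) holds
with $J=I(\theta_0)$ by \eqref{eq:tsf} and Lemma~\ref{lem:nondeg}. This proves
assertion (i). A consistent TML estimator equals the unique root in $B$ with
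probability tending to one, so
\begin{equation}\label{eq:final}
 \sqrt n\,(\hat\theta_n-\theta_0)
 =I(\theta_0)^{-1}\frac1{\sqrt n}\sum_{j=1}^nS(X_j;\theta_0)+o_p(1).
\end{equation}

The ML estimator is consistent by Wald's argument. Indeed, $\log f$ is
continuous in $\theta$ and $|\log f|\le c\,\ell$ on $\R\times C$ by
Lemma~\ref{lem:density}. By the uniform law of large numbers, the average
log-likelihood converges uniformly on $C$ to the continuous function
$\E_{\theta_0}[\log f(X_1;\theta)]$, whose only maximizer is $\theta_0$ by
Jensen's inequality and identifiability. Thus $\tilde\theta_n$ is consistent,
and it solves the likelihood equation with probability tending to one. Passing
to the limit in Proposition~\ref{prop:main} shows that $S$ satisfies (a). So
Lemma~\ref{lem:cramer} with $h_n=h=S$ gives \eqref{eq:final} for
$\tilde\theta_n$ as well. Subtracting the two expansions gives
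$\sqrt n\,(\hat\theta_n-\tilde\theta_n)=o_p(1)$, and the central limit theorem
applied to \eqref{eq:final} gives the limit law. \qed

\end{document}
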